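# Minimax Optimal Batched Estimation in Infinite-Armed Bandits via Multilevel Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating a quantile or a tail probability of a population that is seen only through repeated noisy samples is a basic task in infinite-armed bandits, crowdsourcing and nested simulation. Adaptive sampling saves a polynomial factor, but how much adaptivity this requires has been unknown. We determine the sample complexity for every number of rounds $r$, up to constants independent of $r$. For a quantile of a $\beta$-smooth reservoir it is
$$\min\{2^r,\log(1/\varepsilon)\}^2\;\varepsilon^{-2-\frac{1}{\beta(2^r-1)}}.$$
Hence $\log_2\log(1/\varepsilon)+O(1)$ rounds are necessary and sufficient to match unrestricted adaptivity. We also solve the threshold problem under every margin exponent $\alpha\in(0,2)$, where a bounded number of rounds suffices exactly when $\alpha>1$. Our algorithm fits a staircase between two contours, an idea from multilevel kernel operator learning. Our lower bound shows that no algorithm improves on this staircase.

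**Keywords:** Infinite-Armed Bandit, Round Complexity, Minimax Optimal Rate, Multilevel Monte Carlo

## 1 Introduction

Many populations can be examined only by sampling their members repeatedly. Examples are the arms of an infinite-armed bandit, items rated by crowd workers, and market scenarios in a risk simulation. Each member has a mean, and one often wants a quantile of these means or the fraction of them below a threshold. Adaptivity helps because members far from the threshold can be dropped early. It also has a price, since every round is another job to submit and wait for. Earlier rates concern either one round or unrestricted adaptivity. We settle the question left between them:

> *How many samples are needed with $r$ rounds, and how many rounds are enough to match unrestricted adaptivity?*

We begin with a lower bound for all $r$-round algorithms. For the threshold problem with fixed $r$, it is the larger of two polynomial rates, with a logarithmic factor when they tie. One is the usual $\varepsilon^{-2}$. The other is the cost of finding, within $r$ rounds, the arms closest to the threshold.

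The matching algorithm builds on Jin, Lu, Blanchet and Ying (2022). They regularize each output frequency of an operator separately, and cover the region between a bias contour and a variance contour with a staircase of $O(\log\log N)$ ridge regressions. We find the same geometry in the plane of an arm's distance to the threshold and its number of pulls. Each step of the staircase is now a round, and each resolution of the target gets its own staircase.

### 1.1 Related Work

**Infinite-armed bandits.** The closest work is Wang, Baharav, Han, Jiao and Tse (2022), who compare offline and online estimation of reservoir functionals. For the median they report $\Theta(\varepsilon^{-3})$ offline, with all arms pulled equally often, and $\tilde\Theta(\varepsilon^{-5/2})$ online. Their function class differs from ours; see Remark 1. Lee and Valiant (2021) estimate the fraction of positive coins optimally when the biases are bounded away from the threshold. We use their idea of charging information to individual arms, but assume no gap.

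**Nested simulation and multilevel Monte Carlo.** Uniform nested sampling costs $\varepsilon^{-3}$ (Gordy and Juneja, 2010). Sequential allocation (Broadie et al., 2011) and non-adaptive multilevel methods (Giles and Haji-Ali, 2019; Crépey et al., 2025) each reach about $\varepsilon^{-5/2}$. Combining them gives $\varepsilon^{-2}\log^2(1/\varepsilon)$ for a tail probability (Giles and Haji-Ali, 2019) and $\varepsilon^{-2}\log^{5/2}(1/\varepsilon)$ for a quantile (Crépey et al., 2024). These two methods use order $\log(1/\varepsilon)$ or more sequential stages. Dewasurendra (2026) studies when adaptivity helps for convex and Lipschitz outer functions; a step function is neither.

**Limited adaptivity.** Doubly exponential grids and $\log\log$ round complexities are familiar from regret minimization in batched bandits (Perchet et al., 2016; Gao et al., 2019). For reservoir quantiles and tail probabilities, we know of no earlier minimax characterization for any $1<r<\infty$.

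**Borrowed tools.** We use multilevel allocation (Giles, 2008), smoothing of the indicator (Giles et al., 2015), inverse-probability weights (Horvitz and Thompson, 1952), the Poisson estimator (Beskos et al., 2006) and monotone rearrangement (Chernozhukov et al., 2010).

### 1.2 Contribution

- We prove a lower bound for every number of rounds. It holds for known Gaussian or binary noise and allows arbitrary sharing of information across arms.
- We attain it up to constants, for unknown arm-dependent noise with bounded variance. The unknown quantile is located without spending extra rounds.
- We determine the number of rounds needed for the optimal sample complexity, up to an additive constant. For margin exponents above one we determine it exactly.

## 2 Problem Formulation

### 2.1 Preliminary

An *arm* is a distribution on $\mathbb R$, with mean $\mu$. A *reservoir* is a distribution over arms, and $F$ is the distribution function of $\mu$. The learner faces infinitely many arms, drawn independently from an unknown reservoir. Pulling an arm returns an independent sample from it, called a reward.

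**Definition 1 ($r$-round algorithm).** In each of $r$ rounds, the algorithm chooses finitely many old or new arms and a number of pulls for each. It then sees the rewards. Its choices may depend on earlier rounds and on a random seed. The case $r=\infty$ allows any almost surely finite number of rounds. The *cost* is the expected total number of pulls.

For $\alpha\in(0,2)$ put
$$\rho=\frac\alpha2,\qquad \gamma_j=1-\rho^j,\qquad b_r=\frac{\gamma_{r+1}}{\gamma_r},\qquad b_\infty=1,\qquad T_r(\delta)=\int_\delta^1t^{\alpha-b_r-1}\,dt .$$
The numbers $b_r$ decrease from $b_1=1+\rho$ to $1$, and $b_r-1\asymp\rho^r$. When $\alpha=1$, we have $b_r=1+\theta_r/2$ with $\theta_r=1/(2^r-1)$.

### 2.2 Problem Formulation

**Assumption 1 (Noise).** Every arm has mean in $[-1,1]$ and variance at most $1$.

**Assumption 2 (Margin).** $\mathbb P(|\mu|\le t)\le Lt^\alpha$ for all $t>0$, where $\alpha\in(0,2)$.

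**Assumption 3 (Smoothness).** $F$ is $\beta$-Hölder on $\mathbb R$, where $\beta\ge1$. That is, with $k=\lceil\beta\rceil-1$, the derivatives of orders $1,\dots,k$ are bounded by $L$, and $F^{(k)}$ is $(\beta-k)$-Hölder with constant $L$. In particular, $\mu$ has a density bounded by $L$.

**Assumption 4 (Growth).** For a given $p\in(0,1)$ there is $q\in[-1,1]$ with $F(q)=p$ and $|F(x)-p|\ge\kappa|x-q|$ on $[-1,1]$.

The *threshold problem* asks for $F(0)$ under Assumptions 1 and 2. The *quantile problem* asks for $q$ under Assumptions 1, 3 and 4, and there we set $\alpha=1$ in all notation. Let $N_{\rm thr}(\varepsilon,r)$ and $N_{\rm qua}(\varepsilon,r)$ be the least worst-case costs of $r$-round algorithms that are $\varepsilon$-accurate with probability at least $2/3$ on every admissible reservoir.

The symbols $\lesssim$ and $\asymp$ hide constants that may depend on $\alpha,\beta,L,\kappa,p$, but never on $\varepsilon$ or $r$.

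**Remark 1.** Wang et al. (2022) constrain $F$ only in a neighborhood of the median that shrinks with $\varepsilon$. Our conditions are global, so their statements and ours concern different classes. In our class with $\beta=2$, one round with unequal pull counts already achieves $\varepsilon^{-5/2}$. Two rounds achieve $\varepsilon^{-7/3}$ even when $\beta=1$.

### 2.3 Examples

**Example 1 (Evaluation by repeated trials).** Each arm is a test prompt, and a pull records whether a model's answer is judged correct. The target is the median success rate across prompts. A round is one batch sent for grading.

**Example 2 (Value-at-risk).** Each arm is a market scenario, and a pull is one simulated loss in that scenario. Then $q$ is the value-at-risk, and a round is one synchronization of a parallel simulation. Our model covers methods that use the simulated losses but no covariates of the scenario.

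## 3 Information Theoretic Lower Bound

**Theorem 1.** In the threshold problem let $L\ge1$. In the quantile problem let $L\ge L_0(p,\beta)$ and $\kappa\le\min\{p,1-p\}/16$. There is $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and all $r\in\{1,2,\dots,\infty\}$,
$$N_{\rm thr}(\varepsilon,r)\gtrsim\varepsilon^{-2}\,T_r(\varepsilon^{1/\alpha})^2,\tag{1}$$
$$N_{\rm qua}(\varepsilon,r)\gtrsim\min\{2^r,\log(1/\varepsilon)\}^2\;\varepsilon^{-2-\frac1{\beta(2^r-1)}}.\tag{2}$$
This holds even if the rewards are known to be $\mathcal N(\mu,1)$, or known to be $\pm1$-valued.

**Remark 2.** For fixed $r$, the right side of (1) has order
$$\varepsilon^{-2}\ \text{ if }b_r<\alpha,\qquad \varepsilon^{-2}\log^2(1/\varepsilon)\ \text{ if }b_r=\alpha,\qquad \varepsilon^{-2b_r/\alpha}\ \text{ if }b_r>\alpha .$$
The first few exponents of $1/\varepsilon$ in (2) are:

| | $r=1$ | $r=2$ | $r=3$ |
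|---|---|---|---|
| bounded density ($\beta=1$) | $3$ | $7/3$ | $15/7$ |
| Lipschitz density ($\beta=2$) | $5/2$ | $13/6$ | $29/14$ |

## 4 On the Shape of the Sampling Region

### 4.1 Intuitive Explanation

Suppose we want to find the arms within $\delta$ of the threshold, spending about $B$ pulls per arm drawn. Describe an arm by its distance $t$ to the threshold and its number of pulls $n$. Two curves matter.

- The *bias contour* is $nt^2=1$. Below it, an arm at distance $t$ cannot be told apart from an arm at the threshold.
- The *cost contour* is $nt^\alpha=B$. A fraction $t^\alpha$ of the arms lies within distance $t$, so going above this curve exceeds the budget.

A round that keeps the arms within $h_{j-1}$ and pulls them $h_j^{-2}$ times is a rectangle. The rectangles must reach the first contour without crossing the second, so the best choice has $h_{j-1}^\alpha h_j^{-2}=B$. With $h_0=1$ and $h_r=\delta$, this gives
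$$h_j=\delta^{\gamma_j/\gamma_r},\qquad B=\delta^{\alpha-2b_r}.$$
The recursion is linear in $\log h_j$, like the one that generates the staircase of Jin et al. (2022).

The component of $F(0)$ at resolution $\delta$ has variance of order $\delta^\alpha$ per arm. Variance times cost is therefore $\delta^{2(\alpha-b_r)}$. Multilevel allocation adds the square roots of these products over dyadic $\delta$, which produces $T_r$.

### 4.2 Screening via the Cost Contour

Fix a real even Schwartz function $K$ whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. Let $\Phi(u)=\int_{-\infty}^uK$ and $\delta_l=2^{-l}$. Set $\varphi_0=\Phi$, and $\varphi_l(u)=\Phi(u)-\Phi(u/2)$ for $l\ge1$. The components $D_l(x)=\mathbb E\,\varphi_l((x-\mu)/\delta_l)$ telescope:
$$\sum_{l=0}^JD_l(x)=\mathbb E\,\Phi\Big(\frac{x-\mu}{\delta_J}\Big).\tag{3}$$

The next procedure estimates $D_l$ in $R$ rounds. It takes a widening factor $\omega\ge1$ and centers $c_1,\dots,c_{R-1}$, where $c_j$ is needed only at the end of round $j$. With $\delta=\delta_l$ and $\lambda=4^{1/(2-\alpha)}>2$, define
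$$h_j=\omega\,\lambda^{R-j}\,\delta^{\gamma_j/\gamma_R},\qquad 0\le j<R.$$

**Procedure $\mathsf{Screen}(l,R,\omega)$.**

1. Take a new arm, draw $U\sim\mathrm{Unif}(0,1)$, and set $S=1$.
2. In round $j=1,\dots,R-1$, do nothing if $h_j\ge1$. Otherwise pull the arm $m_j=\lceil2^{R-j}h_j^{-2}\rceil$ times and let $\bar Y_j$ be the average. Add $(\bar Y_j-c_j)^2/h_j^2$ to $S$. If $U>1/S$, abandon the arm and return $\tilde Z\equiv0$.
3. In round $R$, pull the arm $P\sim\mathrm{Poisson}(\delta^{-2})$ times, with rewards $Y_1,\dots,Y_P$. Return the function $\tilde Z=S\cdot Z$, where
$$Z(x)=\sum_{k=0}^P\varphi_l^{(k)}(0)\,\delta^k\,e_k(x-Y_1,\dots,x-Y_P)$$
and $e_k$ is the $k$-th elementary symmetric polynomial.

**Proposition 2.** Let Assumption 1 hold and let $x\in[-1,1]$. Suppose that $\mathbb P(|\mu-c|\le t)\le2Lt^\alpha$ for all $t>0$ and all $c\in\{x,c_1,\dots,c_{R-1}\}$. Then:

1. The cost is $\lesssim\omega^\alpha\delta^{\alpha-2b_R}$.
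2. $\mathbb E\tilde Z(x)=D_l(x)$.
3. If $|x-c_j|\le6\cdot2^{j-R}h_j$ for all $j<R$, then $\mathbb E\tilde Z(x)^2\lesssim\delta^\alpha$.

The constants depend only on $\alpha$ and $L$.

**Remark 3.** The weight $S$ compensates exactly for abandoned arms, so screening adds no bias and needs no union bound. The factors $\lambda^{R-j}$ make the costs of the rounds summable. These two features keep the constants independent of $R$.

## 5 Multilevel Reservoir Estimation

Given $\sigma\in(0,1]$ and a finest level $J$, put
$$G=\sum_{l=0}^J\delta_l^{\alpha-b_R},\qquad N_l=\big\lceil\sigma^{-2}G\,\delta_l^{b_R}\big\rceil .$$
Run $N_l$ independent copies of $\mathsf{Screen}(l,R,\omega)$ for each $l\le J$, all in parallel, and form
$$\hat F(x)=\sum_{l=0}^J\frac1{N_l}\sum_{i=1}^{N_l}\tilde Z_{l,i}(x).\tag{4}$$

For the threshold problem all centers are $0$, and we output $\hat F(0)$. For the quantile problem the centers must be learned. We run $r$ versions of (4) side by side on disjoint sets of arms. Version $R$ ends in round $R$, and its quantile estimate serves as the center $c_R$ for all later versions. Appendix C gives the parameters.

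**Theorem 3.** For all sufficiently small $\varepsilon$ and all $r\in\{1,2,\dots,\infty\}$, the reverse inequalities of (1) and (2) hold, up to constants. They are attained by algorithms based on (4).

**Corollary 4 (Round complexity).** Under the conditions of Theorem 1, let $N$ be either complexity and fix a large enough constant $C$. Let $r^\star(\varepsilon)$ be the least $r$ with $N(\varepsilon,r)\le C\,N(\varepsilon,\infty)$. As $\varepsilon\to0$:

- For the quantile problem, $r^\star=\log_2\log(1/\varepsilon)+O(1)$.
- For the threshold problem with $\alpha\le1$, $r^\star=\log_{2/\alpha}\log(1/\varepsilon)+O(1)$.
- For the threshold problem with $\alpha>1$, $r^\star$ eventually equals the least $r$ with $(\alpha/2)^{r+1}<\alpha-1$.

**Remark 4.** When $\alpha>1$, the optimal cost is $\varepsilon^{-2}$. One round never achieves it for $\alpha<2$, and two rounds achieve it exactly when $\alpha>\sqrt5-1$.

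## 6 Conclusion and Discussion

We determined the trade-off between samples and rounds for reservoir quantiles and tail probabilities. A staircase between a bias contour and a cost contour gives the upper bound. In operator learning such a staircase is a way to build an estimator. Here the same recursion also constrains every algorithm.

Our algorithms use the parameters of the class, and our bounds are for constant confidence. We leave open the price of adapting to unknown $\alpha$ or $\beta$, and the sharp dependence on the confidence level.

## Appendix A. Proof of the lower bound

Throughout this appendix, rewards are $\mathcal N(\mu,1)$ or $\pm1$-valued. The means have a reference density $f_0$ that equals $c_0|\mu|^{\alpha-1}$ on $[-\frac12,\frac12]$. Write $\mathbb P_0$ and $\mathbb E_0$ for the resulting law and expectation.

### A.1 Preliminaries on the posterior

Consider an arm that has been pulled $\tau\ge0$ times, and let $n=1+\tau$. Write $\langle\cdot\rangle$ for expectation under the posterior of $\mu$. Define
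$$k_n(\mu)=\frac1{1+n\mu^2},\qquad \Psi=\langle k_n\rangle\le1 .$$
Thus $\Psi$ measures how plausible it still is that the arm lies at the threshold.

**Lemma 5.** For every sequence of rewards, the following hold with constants depending only on $\alpha$.

(a) If $n'\ge n$, then $\langle k_{n'}\rangle\lesssim(n/n')^\rho\,\Psi$.

(b) If $g$ is bounded and odd, $|g(\mu)|\le\eta|\mu|^{-b}$, and $1\le b\le1+\rho$, then $\langle g\rangle^2\lesssim\eta^2n^b\,\Psi$.

*Proof.* On $[-\frac12,\frac12]$ the posterior density is $|\mu|^{\alpha-1}e^{\ell(\mu)}$, where $\ell$ is the log-likelihood plus a constant. In both reward models $\ell''\ge-4n$ there.

Let $s=1/(4\sqrt n)$ and $|\mu|\le s$. Take $u$ with $s/2\le|u|\le s$ and with the sign of $\ell'(\mu)$, choosing either sign if $\ell'(\mu)=0$. Taylor's theorem gives
$$e^{\ell(\mu+u)}\ge e^{-1/8}e^{\ell(\mu)}\big(1+\tfrac s2|\ell'(\mu)|\big).$$
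The points $\mu+u$ fill an interval of length $s/2$ inside $[-2s,2s]$. On this interval $k_n\ge4/5$, and $\int|v|^{\alpha-1}dv\gtrsim s^\alpha$. Hence $\Psi\gtrsim s^\alpha e^{\ell(\mu)}(1+s|\ell'(\mu)|)$, which means
$$e^{\ell}\lesssim n^{\rho}\,\Psi,\qquad |(e^{\ell})'|\lesssim n^{\rho+1/2}\,\Psi\qquad\text{on }[-s,s].\tag{5}$$
For $|\mu|>s$ we have $1+n\mu^2\le17n\mu^2$. Therefore
$$\big\langle\mu^{-2}\mathbf 1_{|\mu|>s}\big\rangle\le17n\Psi.\tag{6}$$

(a) Split at $|\mu|=s$ and use (5) and (6):
$$\langle k_{n'}\rangle\lesssim n^\rho\Psi\int_{\mathbb R}\frac{|\mu|^{\alpha-1}}{1+n'\mu^2}\,d\mu+\frac n{n'}\Psi\lesssim\Big(\frac n{n'}\Big)^\rho\Psi .$$
The integral converges because $\alpha<2$.

(b) Since $g$ is odd, (5) and $\alpha+1-b\ge\rho$ give
$$\big|\langle g\mathbf 1_{|\mu|\le s}\rangle\big|\le\eta\int_0^s\mu^{\alpha-1-b}\big|e^{\ell(\mu)}-e^{\ell(-\mu)}\big|\,d\mu\lesssim\eta\,n^{\rho+1/2}\Psi\,s^{\alpha+1-b}\lesssim\eta\,n^{b/2}\Psi .$$
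Jensen's inequality and (6) give
$$\langle g\mathbf 1_{|\mu|>s}\rangle^2\le\eta^2s^{2-2b}\cdot17n\Psi\lesssim\eta^2n^b\Psi .$$
Combine the two bounds, using $\Psi^2\le\Psi$. ∎

### A.2 Every algorithm obeys the staircase

Fix an algorithm with finite cost $N_0$ under $\mathbb P_0$. Let $\mathcal H_j$ be its history after round $j$, including the seed. Let $\tau_{ij}$ count the pulls of arm $i$ in rounds $1,\dots,j$, and put $n_{ij}=1+\tau_{ij}$. Note that $\tau_{ij}$ is $\mathcal H_{j-1}$-measurable.

Given the seed, the likelihood of a history is a product over arms. So, given $\mathcal H_j$, each mean $\mu_i$ has the single-arm posterior of Section A.1. Define
$$\Psi_{ij}=\mathbb E_0[k_{n_{ij}}(\mu_i)\mid\mathcal H_j],\qquad A_j=\mathbb E_0\sum_{i:\,\tau_{ij}\ge1}n_{ij}^{b_j}\,\Psi_{ij}.$$
For $r=\infty$, the index $j=\infty$ refers to the terminal history.

**Lemma 6.** Every $r$-round algorithm satisfies $A_r\lesssim N_0$, with a constant depending only on $\alpha$.

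*Proof.* Let $M=\mathbb E_0\sum_{i:\tau_{ir}\ge1}n_{ir}\le2N_0$. We may assume $M>0$. If $r=\infty$, then $b_r=1$ and $A_r\le M$.

Now let $r<\infty$ and $1\le j\le r$. Condition on $\mathcal H_{j-1}$ and apply Lemma 5(a) with $n'=n_{ij}$:
$$A_j\le C_0\,\mathbb E_0\sum_{i:\,\tau_{ij}\ge1}n_{ij}^{s_j}\,n_{i,j-1}^{\rho}\,\Psi_{i,j-1},\qquad s_j=b_j-\rho=\frac{1-\rho}{\gamma_j}\le1 .$$
Arms with $\tau_{i,j-1}=0$ contribute at most $M$ to the expected sum. In particular $A_1\le C_0M$.

For $j\ge2$ we have the identity
$$1-s_j=\frac{\rho\,\gamma_{j-1}}{\gamma_j}=\frac{\rho}{b_{j-1}} .$$
Apply Hölder's inequality to the remaining arms, with exponents $1/s_j$ and $b_{j-1}/\rho$. Since $\Psi_{i,j-1}\le1$, they contribute at most $M^{s_j}A_{j-1}^{1-s_j}$.

Put $x_j=A_j/M$. As $1-s_j\le\rho$, we obtain
$$x_j\le C_0\big(1+x_{j-1}^{1-s_j}\big)\le C_0\big(2+x_{j-1}^{\rho}\big).$$
Because $\rho<1$, the equation $x=C_0(2+x^\rho)$ has a positive root $x^*\ge C_0$. By induction, $x_j\le x^*$ for all $j$. ∎

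**Lemma 7.** Let $g$ be odd and supported in $[-\frac14,\frac14]$, with $|g|\le\frac12$ and $|g(\mu)|\le\eta|\mu|^{-b_r}$. Let $\mathbb P_1$ be the law of the history when the means have density $f_1=f_0(1+g)$. Then
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\lesssim\eta^2N_0 .$$

*Proof.* By the product form of the likelihood,
$$\frac{d\mathbb P_1}{d\mathbb P_0}=\prod_i(1+g_i),\qquad g_i=\mathbb E_0[g(\mu_i)\mid\mathcal H_r].$$
Since $\int gf_0=0$, we have $\mathbb E_0g_i=0$, and $g_i=0$ for arms that are never pulled. Hence $\mathbb E_0\sum_i|g_i|\le N_0/2$, which justifies exchanging sums and expectations.

For $|y|\le\frac12$ we have $-\log(1+y)\le-y+y^2$. Lemmas 5(b) and 6 now give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\mathbb E_0\sum_ig_i^2\lesssim\eta^2A_r\lesssim\eta^2N_0 .\qquad∎$$

### A.3 Proof of Theorem 1

**Reference densities.** For the threshold problem, take $f_0(\mu)=\rho|\mu|^{\alpha-1}$ on $[-1,1]$ and $\delta=(A\varepsilon)^{1/\alpha}$.

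For the quantile problem, take $\delta=(A\varepsilon)^{1/\beta}$. Fix a density $f_0\in C^\infty(\mathbb R)$ that is supported in $[-1,1]$, equals $c_0=\min\{p,1-p\}$ on $[-\frac12,\frac12]$, and satisfies $F_0(0)=p$. Let $L_0$ be one plus the Hölder constant of $F_0$.

The constant $A$ is chosen below. We then take $\varepsilon_0$ small enough that $\delta\le1/32$.

**Perturbation.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. Set
$$g(\mu)=\eta\,\mathrm{sign}(\mu)\,|\mu|^{-b_r}\,\chi(|\mu|/\delta)\,\big(1-\chi(8|\mu|)\big).$$
Then $F_0(0)-F_1(0)=c_0\eta I$, where by Lemma 9
$$I\ge\int_{2\delta}^{1/8}t^{\alpha-b_r-1}dt\gtrsim T_r(\delta)\gtrsim\delta^{\alpha-b_r}.$$
Choose $\eta=4\varepsilon/(c_0I)$. For each fixed $k\ge0$,
$$\|g^{(k)}\|_\infty\lesssim\eta\,\delta^{-b_r-k}\lesssim\varepsilon\,\delta^{-\alpha-k},\tag{7}$$
with constants independent of $A$ and $r$. In both problems this gives $\|g\|_\infty\lesssim1/A$. So $|g|\le\frac12$ for large $A$.

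**Admissibility in the threshold problem.** Since $g$ is odd, $\mathbb P(|\mu|\le t)=\min\{t^\alpha,1\}$ under both densities. The two values of $F(0)$ differ by $4\varepsilon$.

**Admissibility in the quantile problem.** Here $(F_1-F_0)'=c_0g$. By (7) and interpolation between consecutive derivatives, the $\beta$-Hölder constant of $F_1-F_0$ is $\lesssim\varepsilon\delta^{-\beta}=1/A$. This is at most $1$ for large $A$.

Both densities lie in $[c_0/2,\,3/4]$ on $[-\frac12,\frac12]$. Both quantiles lie in $[-\frac14,\frac14]$, because $F_1(\pm\frac14)=F_0(\pm\frac14)$. Therefore, for each of the two distributions and all $x\in[-1,1]$,
$$|F(x)-p|\ge\tfrac{c_0}2\min\{|x-q|,\tfrac14\}\ge\tfrac{c_0}{16}|x-q| .$$
Finally, $F_1(0)=p-4\varepsilon$ and $f_1\le3/4$ on $[0,\frac14]$, so the two quantiles differ by more than $2\varepsilon$.

**Conclusion.** In either problem, a correct algorithm forces $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\ge1/3$. Pinsker's inequality and Lemma 7 give
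$$N_0\gtrsim\eta^{-2}\gtrsim\varepsilon^{-2}\,T_r(\delta)^2 .$$
Since $A$ is now fixed, Lemma 9 turns this into (1) and (2). ∎

## Appendix B. Proof of the screening bound

We prove Proposition 2. Generate all the potential rewards of the arm in advance, and let $S_j$ be the value that $S$ would have after round $j$, with $S_0=1$. The sequence $S_j$ is nondecreasing. So the arm reaches round $j$ exactly when $U\le1/S_{j-1}$.

### B.1 Cost

We first show that round $j\le R$ is reached with probability $\lesssim h_{j-1}^\alpha$. This is trivial if $h_{j-1}\ge1$, which includes $j=1$.

Otherwise, write $h=h_{j-1}$ and $d=|\mu-c_{j-1}|$. Given the arm, $\bar Y_{j-1}$ has variance at most $h^2$. By Chebyshev's inequality,
$$\mathbb E\Big[\frac1{S_{j-1}}\,\Big|\,\text{arm}\Big]\le\mathbb P\big(|\bar Y_{j-1}-\mu|\ge d/2\,\big|\,\text{arm}\big)+\frac{4h^2}{d^2}\le\frac{8h^2}{d^2}.$$
The left side is also at most $1$, so Lemma 10 proves the claim.

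We now use two identities:
$$\frac{\alpha\gamma_{j-1}-2\gamma_j}{\gamma_R}=-\frac{2-\alpha}{\gamma_R}=\alpha-2b_R,\qquad \lambda^{\alpha-2}=\frac14 .$$
A screening round with $h_j<1$ has $m_j\le2^{R-j+1}h_j^{-2}$. Its cost is therefore at most a constant times
$$h_{j-1}^\alpha\,2^{R-j}h_j^{-2}=\lambda^\alpha\omega^{\alpha-2}\,2^{-(R-j)}\,\delta^{\alpha-2b_R}.$$
The last round costs $\lesssim h_{R-1}^\alpha\delta^{-2}=\lambda^\alpha\omega^\alpha\delta^{\alpha-2b_R}$. Summing over the rounds proves part 1.

### B.2 Mean and variance

We have $\tilde Z=S_{R-1}\mathbf 1\{U\le1/S_{R-1}\}\,Z$. Given the arm, the variables $U$, $S_{R-1}$ and $Z$ are independent. Hence
$$\mathbb E[\tilde Z(x)\mid\text{arm}]=\mathbb E[Z(x)\mid\text{arm}],$$
$$\mathbb E[\tilde Z(x)^2\mid\text{arm}]=\mathbb E[S_{R-1}\mid\text{arm}]\;\mathbb E[Z(x)^2\mid\text{arm}].$$
Part 2 follows from the first line and Lemma 11.

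For part 3, let $u=(x-\mu)/\delta$. In each screening round, $h_j\ge2^{R-j}\delta$ and $1/(m_jh_j^2)\le2^{j-R}$. Thus
$$\mathbb E[S_{R-1}\mid\text{arm}]\le1+\sum_{j<R}\Big(\frac{2(\mu-x)^2+2(x-c_j)^2}{h_j^2}+2^{j-R}\Big)\lesssim1+u^2 .$$
Lemma 11 gives $\mathbb E[Z(x)^2\mid\text{arm}]\lesssim(1+u^2)^{-2}$. So $\mathbb E\tilde Z(x)^2\lesssim\mathbb E(1+u^2)^{-1}$, which is $\lesssim\delta^\alpha$ by Lemma 10. ∎

## Appendix C. Proofs for the multilevel algorithm

**Lemma 8.** Assume the margin hypothesis of Proposition 2, and let $\delta_J^\alpha\ge\sigma/4$. Then (4) costs $\lesssim\omega^\alpha\sigma^{-2}G^2$, and its mean is (3). If $x$ satisfies the condition of Proposition 2(3) at every level, then $\mathrm{Var}\,\hat F(x)\lesssim\sigma^2$, with a constant independent of $\omega$.

*Proof.* The mean follows from Proposition 2(2). The variance is $\lesssim\sum_l\delta_l^\alpha/N_l\le\sigma^2$. The cost is at most a constant times
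$$\omega^\alpha\sum_lN_l\,\delta_l^{\alpha-2b_R}\le\omega^\alpha\Big(\sigma^{-2}G^2+\delta_J^{-\alpha}\sum_l\delta_l^{2(\alpha-b_R)}\Big)\le\omega^\alpha\big(\sigma^{-2}+4\sigma^{-1}\big)G^2.\qquad∎$$

### C.1 Proof of Theorem 3: the threshold problem

Let $r<\infty$. Use (4) with $R=r$, $\omega=1$ and all centers equal to $0$. Choose $J$ with $\delta_J\le\sigma^{1/\alpha}<2\delta_J$.

Since $K$ is Schwartz, $|\Phi(u)-\mathbf 1\{u\ge0\}|\lesssim\min\{1,u^{-2}\}$. By (3) and Lemma 10, the bias of $\hat F(0)$ is $\lesssim\delta_J^\alpha\le\sigma$. With Lemma 8, the mean squared error is $\lesssim\sigma^2$.

Take $\sigma$ to be a small constant times $\varepsilon$ and apply Markov's inequality to the squared error. By Lemmas 8 and 9, the cost is $\lesssim\varepsilon^{-2}T_r(\varepsilon^{1/\alpha})^2$.

For $r=\infty$, use a finite $R$ with $(b_R-1)\log(1/\varepsilon)\le1$. Then $T_R(\varepsilon^{1/\alpha})\le e^{1/\alpha}\,T_\infty(\varepsilon^{1/\alpha})$. ∎

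### C.2 Proof of Theorem 3: the quantile problem

Here $\alpha=1$, $\lambda=4$ and $\gamma_j=1-2^{-j}$. The density is bounded by $L$, so the margin hypothesis of Proposition 2 holds at every point.

**Parameters.** Let $r<\infty$, and let $D\ge1$ be a constant chosen below. For $R=1,\dots,r$ set
$$\sigma_R=(\varepsilon/D)^{\gamma_R/\gamma_r},\qquad\omega_R=D\,2^{r-R},\qquad w_R=\omega_R\sigma_R .$$
The sequence $w_R$ decreases, and $w_r=\varepsilon$.

Version $R$ computes (4) in rounds $1,\dots,R$. It uses its own arms, the parameters $\sigma_R$ and $\omega_R$, and the centers $c_1,\dots,c_{R-1}$. Its finest level satisfies $\delta_J\le\sigma_R^{1/\beta}<2\delta_J$. Call the result $\hat F_R$.

Let $I_1=[-1,1]$, and for $R\ge2$ let $I_R=[c_{R-1}-w_{R-1},\,c_{R-1}+w_{R-1}]\cap[-1,1]$. Version $R$ outputs
$$c_R=\min I_R+\mathrm{Leb}\{x\in I_R:\hat F_R(x)<p\}.$$
This value is available at the end of round $R$, when the later versions first need it. The final estimate is $c_r$.

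**Accuracy.** The arms and random draws of version $R$ are independent of $c_1,\dots,c_{R-1}$. Condition on these centers, and suppose that $|c_j-q|\le w_j$ for all $j<R$. Then $q\in I_R$.

Every level of version $R$ has $\delta_l\ge\sigma_R/2$, since $\beta\ge1$. Its windows therefore satisfy
$$h_j\ge\tfrac12\,\omega_R4^{R-j}\sigma_R^{\gamma_j/\gamma_R}=\tfrac12\,\omega_R4^{R-j}\sigma_j=\tfrac12\,2^{R-j}w_j .$$
For $x\in I_R$ and $j<R$, it follows that
$$|x-c_j|\le2w_{R-1}+w_j\le3w_j\le6\cdot2^{j-R}h_j .$$
So the variance bound of Lemma 8 applies throughout $I_R$.

The mean (3) equals $\int F(x-\delta_Jv)K(v)\,dv$. The kernel $K$ integrates to $1$, and all its higher moments vanish. Taylor's theorem bounds the bias by a constant times $\delta_J^\beta\le\sigma_R$. Hence
$$\mathbb E\big(\hat F_R(x)-F(x)\big)^2\le C_1^2\sigma_R^2\qquad\text{for all }x\in I_R,$$
where $C_1$ does not depend on $D$.

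By Assumption 4, $q=\min I_R+\mathrm{Leb}\{x\in I_R:F(x)<p\}$. The events $\hat F_R(x)<p$ and $F(x)<p$ can disagree only if $|\hat F_R(x)-F(x)|\ge\kappa|x-q|$. Therefore
$$\mathbb E|c_R-q|\le\int_{\mathbb R}\min\Big\{1,\frac{C_1^2\sigma_R^2}{\kappa^2(x-q)^2}\Big\}dx=\frac{4C_1\sigma_R}\kappa .$$
By Markov's inequality, $|c_R-q|>w_R$ has conditional probability at most $4C_1/(\kappa\omega_R)$. Summing over the first version that fails bounds the total failure probability by $8C_1/(\kappa D)$. Take $D=\max\{1,24C_1/\kappa\}$, so that this is at most $1/3$.

**Cost.** The cost bound of Lemma 8 holds whether or not the centers are accurate. For version $R$,
$$G\le\frac{\delta_J^{-\theta_R/2}}{1-2^{-\theta_R/2}}\lesssim2^R\,\sigma_R^{-\theta_R/(2\beta)} .$$
So version $R$ costs $\lesssim2^{r+R}\sigma_R^{-2-\theta_R/\beta}$. The quantity
$$\gamma_R(2+\theta_R/\beta)=2-(2-1/\beta)2^{-R}$$
increases with $R$. Hence $\sigma_R^{-2-\theta_R/\beta}\le\sigma_r^{-2-\theta_r/\beta}$. Summing over $R$ gives total cost $\lesssim4^r\varepsilon^{-2-\theta_r/\beta}$.

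This proves the claim when $2^r\le\log(1/\varepsilon)$. For larger $r$, including $r=\infty$, use only $r'=\lfloor\log_2\log(1/\varepsilon)\rfloor$ rounds. Then $4^{r'}\le\log^2(1/\varepsilon)$ and $\varepsilon^{-\theta_{r'}}\le e^4$. ∎

### C.3 Proof of Corollary 4

Let $\delta=\varepsilon^{1/\alpha}$ for the threshold problem and $\delta=\varepsilon^{1/\beta}$ for the quantile problem. Theorems 1 and 3 and Lemma 9 give
$$\frac{N(\varepsilon,r)}{N(\varepsilon,\infty)}\asymp\Big(\frac{T_r(\delta)}{T_\infty(\delta)}\Big)^2 .$$

If $\alpha\le1$, at least half of $T_\infty(\delta)$ comes from $t\le\sqrt\delta$. Consequently
$$\tfrac12\,\delta^{-(b_r-1)/2}\le\frac{T_r(\delta)}{T_\infty(\delta)}\le\delta^{-(b_r-1)} .$$
Since $b_r-1\asymp\rho^r$, the ratio is bounded exactly when $\rho^r\log(1/\varepsilon)=O(1)$. This proves the first two statements.

If $\alpha>1$, then $T_\infty(\delta)\asymp1$. For fixed $r$, the quantity $T_r(\delta)$ stays bounded as $\delta\to0$ exactly when $b_r<\alpha$. This inequality is equivalent to $\rho^{r+1}<\alpha-1$. ∎

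## Appendix D. Auxiliary results

**Lemma 9.** Uniformly in $r$ and $\delta\le\frac12$,
$$T_r(\delta)\asymp\sum_{l\ge0:\ \delta_l\ge\delta}\delta_l^{\alpha-b_r}\gtrsim\delta^{\alpha-b_r}.$$
Moving either endpoint of the integral by a fixed factor changes its value by at most a constant factor, provided the ratio of the endpoints stays at least $2$. If $\alpha=1$, then
$$T_r(\delta)\asymp\delta^{-\theta_r/2}\min\{2^r,\log(1/\delta)\}.$$

*Proof.* The exponent $\alpha-b_r$ ranges over a bounded set. So the integral over any interval $[t,2t]$ is $\asymp t^{\alpha-b_r}$, which proves the first two statements. For $\alpha=1$, substituting $t=\delta e^v$ gives $T_r(\delta)=\delta^{-\theta_r/2}\int_0^{\log(1/\delta)}e^{-\theta_rv/2}dv$, and $1/\theta_r\asymp2^r$. ∎

**Lemma 10.** If $\mathbb P(|\mu-c|\le t)\le2Lt^\alpha$ for all $t>0$, then $\mathbb E\min\{1,h^2/(\mu-c)^2\}\lesssim h^\alpha$ for all $h>0$.

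*Proof.* The expectation is at most $\int_0^1\mathbb P(|\mu-c|\le h/\sqrt v)\,dv\le2Lh^\alpha/(1-\rho)$. ∎

**Lemma 11.** Fix an arm satisfying Assumption 1 and a point $x\in[-1,1]$. Let $u=(x-\mu)/\delta_l$. Then
$$\mathbb EZ(x)=\varphi_l(u),\qquad\mathbb EZ(x)^2\lesssim(1+u^2)^{-2}.$$

*Proof.* Write $\varphi=\varphi_l$ and $\delta=\delta_l$. The function $\varphi$ is entire, because $K$ is band-limited. We first show that
$$|\varphi^{(k)}(u)|\lesssim\frac{(1+k)^2}{1+u^2}\qquad\text{for all }k\ge0.\tag{8}$$
For $l\ge1$, we have $\hat\varphi(\xi)=(\hat K(\xi)-\hat K(2\xi))/(i\xi)$, which is smooth and supported in $[-1,1]$. Two integrations by parts in the inversion formula for $\varphi^{(k)}$ give (8) for all real $u$. For $l=0$, the derivatives of $\Phi$ are bounded uniformly in $k$, and only $|u|\le2$ occurs.

Let $W_i=\delta(x-Y_i)$ and $v=\mathbb E(x-Y_1)^2\le5$. Since $P$ is Poisson with mean $\delta^{-2}$, for all $z,z'\in\mathbb C$,
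$$\mathbb E\prod_{i\le P}(1+zW_i)(1+z'W_i)=\exp\big((z+z')u+zz'v\big).$$
Comparing coefficients yields
$$\mathbb E\,e_k(W)=\frac{u^k}{k!},\qquad\mathbb E\,e_k(W)e_{k'}(W)=\sum_{j\le\min\{k,k'\}}\frac{v^j}{j!}\,\frac{u^{k-j}}{(k-j)!}\,\frac{u^{k'-j}}{(k'-j)!}.$$
Now $Z(x)=\sum_k\varphi^{(k)}(0)\,e_k(W)$. Summing the Taylor series of $\varphi$ and its derivatives gives
$$\mathbb EZ(x)=\varphi(u),\qquad\mathbb EZ(x)^2=\sum_{j\ge0}\frac{v^j}{j!}\,\varphi^{(j)}(u)^2 .$$
All these sums converge absolutely, because $|\varphi^{(k)}(0)|\lesssim2^k$ and $\mathbb E\prod_{i\le P}(1+2|W_i|)^2<\infty$. Inserting (8) and $v\le5$ completes the proof. ∎
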